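# One Vertex Hears Every Derivative: Algebraic Independence for Nonlinear Waves on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

GLAudio propagates node features by the linear wave equation and decodes the signal received at a vertex. We add one softplus term to the equation and prove a transcendence theorem for its solutions: the signals of any inputs that the Weisfeiler–Leman test separates are algebraically independent, together with their first three derivatives. We then show that this untrained wave already performs every nonlinear interaction between features. On any finite collection of graphs with distinct node features, a *linear* filter of the signal at one vertex can be given arbitrary Taylor expansions, of any order, in all the features of the graph. The results hold for every connected graph, with no spectral assumption and no generic choice of parameters or features. The proofs follow the wave around its singularities in complex time.

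## 1. Introduction

Message passing networks interleave two tasks: moving information along edges and processing it. Their separating power is that of the Weisfeiler–Leman (WL) test (Xu et al., 2019; Morris et al., 2019). One hidden channel attains it for countably many labels and generic weights (Amir et al., 2023; Bravo et al., 2024). Separation says little about over-squashing, however, which is measured by first derivatives of the output in distant features (Topping et al., 2022) or by mixed second derivatives (Di Giovanni et al., 2024).

Sulser et al. (2024) proposed to separate the two tasks. Their model, GLAudio, runs an untrained linear wave and leaves all learning to a sequence model at each vertex. For a simple Laplacian spectrum, they showed that a vertex can learn continuous functions of the eigenmodes that do not vanish there. They left open whether the approach overcomes over-squashing. Linear propagation is a real restriction: models built on it are weaker than message passing (Chen et al., 2021), and linear wave inverse problems are solved from suitable sets of sensors, such as zero forcing sets (Moradifam & Waite, 2026). Nonlinear dynamics appear in GraphCON (Rusch et al., 2022), in graph reservoirs (Gallicchio & Micheli, 2010) and in wave computing with linear readouts (Marcucci et al., 2020). The closest rigorous results on observing a nonlinear network from one node concern generic vector fields (Joly, 2012), and so do not apply to a specified equation.

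**Contribution.** We give one explicit conservative wave equation for which a single vertex hears every interaction of every order.

1. Its solutions satisfy no polynomial relation unless vertices move identically (Theorem 2.1). This is a functional transcendence theorem in the tradition of Ax (1971) and Nagloo & Pillay (2014), valid for networks of any size and for every solution.
2. The signals of WL-inequivalent inputs are therefore not merely different, but algebraically independent (Theorem 2.2).
3. A linear decoder can match arbitrary Taylor expansions at finitely many inputs with distinct features (Theorem 2.3). This includes arbitrary Jacobians and Hessians.

Reading a network from complex singularities goes back to Fefferman (1994). The clustering of singularities on logarithmic sheets was studied for the Duffing oscillator by Fournier et al. (1988). Our new step is to use the choice of sheet as a control input, which makes the Lie bracket methods of Hermann & Krener (1977) applicable to a single uncontrolled trajectory.

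## 2. GLAudio with a Softplus Wave

### 2.1 Wave Signals Are Algebraically Independent

Let $\sigma(x)=\log(1+e^x)$, applied entrywise. A *network* consists of $b\in\mathbb R^n$ and a real $n\times n$ matrix $A$ such that, for $u\ne w$, we have $A_{uw}\ge0$, and $A_{uw}>0$ exactly when $A_{wu}>0$. These positive entries are its edges. Its wave equation is
$$\ddot x=Ax+b-\sigma(x).\tag{1}$$
Real solutions exist for all time and are analytic.

**Theorem 2.1.** *Consider a network without isolated vertices. Let $x$ be a real solution of (1) that is nonconstant on each connected component and whose coordinates are pairwise distinct functions. Then the $4n$ functions $x_w,\dot x_w,\sigma(x_w),\sigma'(x_w)$ are algebraically independent over $\mathbb C$.*

An *input* $(G,\mathbf x,v)$ is a finite connected simple graph with features $\mathbf x\in\mathbb R^{V(G)\times d}$ and a root $v$. We take $d\ge2$, padding scalar features with a zero channel. Let $\mathbf L$ be the Laplacian of $G$ and $\mathbf K$ the Laplacian of the path on the $d$ channels. Fix any $\varepsilon>0$ and solve
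$$\ddot{\mathbf X}=-\mathbf{LX}-\mathbf{XK}-\varepsilon\big(\sigma(\mathbf X)-\log2\big),\qquad \mathbf X(0)=\mathbf x,\qquad \dot{\mathbf X}_{wj}(0)=j+d\deg w.\tag{2}$$
The *signal* of the input is the scalar function $\psi(t)=\mathbf X_{v1}(t)$. The matrix $\mathbf K$ lets one channel hear the others, and the initial velocity records the channel and the degree.

The WL test starts from the features as colours. It repeatedly replaces each colour by the pair formed by that colour and the multiset of neighbouring colours. Two inputs are *equivalent* if their roots always receive the same colour. An input is *discrete* if its vertices eventually receive distinct colours, as they do whenever the feature vectors are distinct. Equivalent discrete inputs are isomorphic.

**Theorem 2.2.** *Equivalent inputs have the same signal. If $\psi_1,\dots,\psi_m$ are the signals of pairwise inequivalent inputs, then the $4m$ functions $\psi_i,\dot\psi_i,\ddot\psi_i,\dddot\psi_i$ are algebraically independent over $\mathbb C$.*

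In particular, among discrete inputs, the signal on any time interval determines the graph, the root and all features up to isomorphism.

### 2.2 Model Architecture

**Encoder.** Fix a stopping time $T$ and a number of steps $N$. Write $\mathbf F(\mathbf X)$ for the right side of the differential equation (2). Starting from its initial data, we use the scheme of Sulser et al. (2024):
$$\mathbf V^{i+1}=\mathbf V^i+\tfrac TN\mathbf F(\mathbf X^i),\qquad \mathbf X^{i+1}=\mathbf X^i+\tfrac TN\mathbf V^{i+1}.$$
The output is $\psi^i=\mathbf X^i_{v1}$. Differentiating the scheme in $\mathbf x$ gives the same scheme for the variational equations. It therefore converges as $N\to\infty$, with all derivatives in $\mathbf x$, uniformly on $[0,T]$ and on compact sets of features.

**Decoder.** A *linear decoder* is a weighted sum of samples of the signal. We also consider RNN decoders with biases and a sigmoid activation. These uniformly approximate, on compact input sets and a finite horizon, every system with continuous transition and output maps (Schäfer & Zimmermann, 2006). Taking the system to be a shift register, they approximate every continuous function of $N$ samples.

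### 2.3 Expressivity

By Theorem 2.2, a linear decoder fits arbitrary labels on any finite set of inequivalent inputs. Much more is true.

**Theorem 2.3.** *Let $(G_i,\mathbf x_i,v_i)$, $1\le i\le m$, be pairwise nonisomorphic discrete inputs, and let $r\ge0$. Put $M=\sum_i\binom{d|V(G_i)|+r}{r}$. For almost all $(t_1,\dots,t_M)\in[0,T]^M$ the following holds. Given any smooth functions $Y_i$ of the features on $G_i$, there are weights $c_1,\dots,c_M$ with*
$$\sum_{j=1}^Mc_j\,\psi_{G_i,\mathbf x,v_i}(t_j)=Y_i(\mathbf x)+O(\|\mathbf x-\mathbf x_i\|^{r+1})\qquad\text{for every }i.$$
*The same holds for $M$ suitable samples of the discretized encoder, for all large $N$.*

The number of samples equals the number of prescribed coefficients, so it is optimal. With a nonlinear decoder we also get global statements.

**Theorem 2.4.** *(a) Fix finitely many rooted graphs and a compact set of features on each. A continuous function on these inputs is a uniform limit of encoder–RNN models if and only if it takes equal values on equivalent inputs.*

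*(b) Let $C$ be a compact set of features on $(G,v)$, all of them discrete. There is $c>0$ such that, for all large $N$ and all $\mathbf x,\mathbf x'\in C$,*
$$\max_{i\le N}|\psi^i(\mathbf x)-\psi^i(\mathbf x')|\ \ge\ c\min_{\pi\in\operatorname{Aut}(G,v)}\|\mathbf x-\pi\mathbf x'\|.$$

**Over-smoothing.** Equation (2) conserves energy. By analyticity, Theorem 2.2 and the continuous-time part of Theorem 2.3 hold on every time interval, however late. No information is lost by waiting.

**Over-squashing.** The receptive field of Sulser et al. (2024) omits every eigenmode that vanishes at the root. At a discrete input, Theorem 2.3 shows that no direction is omitted, and no interaction of any order. We do not bound the decoder weights or the constant $c$. Thus the theorems remove the structural loss of information, but give no noise tolerance uniform in the graph.

## 3. Examples

**Stars.** Let the root be the centre of a star with $k$ leaves. For $\varepsilon=0$ it hears only its own features and the sum of the leaf features. For every $\varepsilon>0$ it hears their entire multiset. Near a point with distinct features, a linear decoder reproduces the product of the $k$ first-channel leaf features to any order. If two leaves have equal features, symmetry forces equal derivatives in them, so discreteness cannot be dropped from Theorem 2.3.

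**Regular graphs.** With constant features, $K_{3,3}$ and the triangular prism have the same signal, as they must for any anonymous message passing model. Every perturbation that makes the features distinct reveals the graph at every vertex.

## 4. Conclusion

One softplus term makes an untrained wave carry every interaction between the features to every vertex. Two questions remain: how large the decoder weights must be, and whether linear decoders alone are uniformly dense on compact sets of discrete inputs.

## A. Proof of Theorem 2.1

We use induction on the number of components.

Put $\Pi=i\pi(2\mathbb Z+1)$. For a vertex set $W$, let $\mathcal M_W$ be the complex manifold of triples $(x_w,p_w,s_w)_{w\in W}$ with $e^{s_w}=1+e^{x_w}$. It has local coordinates $x_w,p_w$, and
$$\partial_{x_w}s_w=\rho_w:=\sigma'(x_w),\qquad \partial_{x_w}\rho_w=\rho_w(1-\rho_w).$$
A turn of $x_w$ around a point of $\Pi$ adds $2\pi i$ to $s_w$, so $\mathcal M_W$ is connected. These turns and the periodicity of $\rho_w$ also show that $x_w,p_w,s_w,\rho_w$ are algebraically independent functions on $\mathcal M_W$. They generate a polynomial ring $R_W$ that is closed under differentiation.

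Equation (1) is the holomorphic system $\dot x=p$, $\dot p=Ax+b-s$ on $\mathcal M_{[n]}$. We continue our real solution along paths in complex time. Every polynomial relation persists under continuation.

### A.1 Collisions

Suppose a path ends with a segment $t=t_0+ye^{i\theta_0}$, $y\downarrow0$, on which $x$ has a finite limit $a$. If no $a_w$ lies in $\Pi$, the state converges and the solution continues through $t_0$. Otherwise we speak of a *collision*, with *hitting set* $S=\{w:a_w\in\Pi\}$. Write $\tau=t-t_0$ and $z=x-a$. Near the collision, for $w\in S$,
$$s_w=\log z_w+g(z_w),\qquad g(z)=\log\frac{1-e^z}{z},\quad g(0)=i\pi,$$
with a continuous branch of $\log z_w$.

**Lemma A.1.** *There is a collision.*

*Proof.* Let $R$ be the radius of convergence of $x=\sum_jx^{[j]}t^j$. On this disc $s=Ax+b-\ddot x$ is holomorphic, so each $x_w$ omits $\Pi$. As $x$ is nonconstant, Picard's theorem gives $R<\infty$.

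For $y<R$ let $M(y)=\max_{|t|\le y}\|x\|_\infty$. We have $\operatorname{Re}s_w\le M(y)+1$ and $s_w(0)>0$. Carathéodory's inequality gives $\|s^{[j]}\|_\infty y^j\le2(M(y)+1)$ for $j\ge1$. By Cauchy's inequality and (1),
$$\|x^{[j+2]}\|_\infty\,y^{j+2}\le C(M(y)+1)/j^2\qquad(j\ge1),$$
with $C$ independent of $y$. Summing over $j\ge J$, for a large fixed $J$, gives $M(y)\le C_J+(M(y)+1)/2$. So $M$ is bounded, $\|x^{[j]}\|R^j=O(j^{-2})$, and $x$ is continuous on the closed disc. The radius to a singular boundary point is a collision. ∎

**Lemma A.2.** *At a collision, $\dot x$ has a limit $p^*$. For $w\in S$ put $m_w=1$ if $p^*_w\neq0$, and $m_w=2$ otherwise. For every $\Theta$, the solution continues to a sector $|\arg\tau-\theta_0|\le\Theta$, $0<|\tau|<y_\Theta$, of the logarithmic surface. As $\tau\to0$ there, $x\to a$, $\dot x\to p^*$, and*
$$z_w\sim p^*_w\tau\quad(m_w=1),\qquad z_w\sim\tau^2\log(1/|\tau|)\quad(m_w=2).\tag{3}$$

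*Proof.* Put $\Lambda=\log(1/y)$. For $w\in S$, the function $\chi(y)=\operatorname{Re}(e^{-2i\theta_0}z_w)$ tends to $0$, and $\chi''=\operatorname{Re}\ddot x_w\to+\infty$. Hence $\chi/y-y/2$ is nondecreasing near $0$. Whether its limit is negative or not, $|\chi|\ge y^2/2$ for small $y$. So $\arg z_w$ is bounded and $s_w=O(\Lambda)$. Thus $\ddot x$ is integrable and $\dot x$ converges.

If $p_w^*=0$, then $y^2/2\le|z_w|=O(y^2\Lambda)$. This gives $\ddot z_w=2\Lambda+O(\log\Lambda)$, hence $\dot z_w\sim2\tau\Lambda$ and $z_w\sim\tau^2\Lambda$. So (3) holds on the segment.

Now continue along the arc $|\tau|=y$. Do so as long as each $z_w$, $w\in S$, has relative error at most $1/2$ in (3), and the other $z_w$ stay below a small fixed constant. Then $\ddot x=O(\Lambda)$, and $\ddot z_w=2\Lambda+O(\log\Lambda)$ when $m_w=2$. The arc has length $O(y)$. Integrating twice shows that $z=O(y)$, $\dot x=p^*+O(y\Lambda)$, and the relative errors are $o(1)$. The conditions therefore never fail for small $y$. By the monodromy theorem, the continuations along the arcs fit together. ∎

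Call a collision *transversal* if $m_w=1$ for all $w\in S$.

### A.2 Rebounds

Winding $k$ times around a collision adds a force of order $k$, which throws the hitting vertices back onto $\Pi$.

**Lemma A.3.** *Every collision can be continued to a transversal collision whose hitting set is contained in $S$.*

*If the first collision is transversal, there is such a* rebound *for every large integer $k$. It is reached along a segment $\tau=hy$, $0<y<1$, on another sheet, where $h=h_k\to0$. For each $w$ in the new hitting set,*
$$\pi ikh=p^*_w+o(1),\qquad z_w(hy)=p^*_wh\,y(1-y)(1+o(1))\tag{4}$$
*uniformly in $y$. For $w\notin S$, the variables $x_w,p_w,s_w$ change by $O(h)$ along the segment.*

*Proof.* Put $\tau=\eta\zeta$ and $\zeta=ye^{i\theta}$ on the sheet $\arg\tau=2\pi k+\theta$, where $|\theta|<2\pi$ and $0<y\le Y$. For $w\in S$ we rescale as follows.

- *Case 1: some $m_w=1$.* Take $\eta=1/k$, $Z_w=kz_w$ and $Y=1+\max_S|p_w^*|/\pi$.
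- *Case 2: all $m_w=2$.* Take $\eta=k^{-1/2}$, $Z_w=z_w$ and $Y=1.1$.

In both cases $d^2Z_w/d\zeta^2=\ddot x_w/k$. We compare $Z_w$ with $P_w(\zeta)=p_w^*\zeta-\pi im_w\zeta^2$.

Follow a ray from $y=0$ as long as the solution continues, the $z_w$ with $w\notin S$ stay below a small fixed constant, and
$$|Z_w-P_w|\le1,\qquad|\operatorname{Im}s_w-2\pi km_w|\le k\qquad(w\in S).$$
These conditions hold initially by Lemma A.2. They imply $|z_w|\le3\pi$ and $\operatorname{Im}Z_w''\le-1$.

For any constant $c$, the function $\chi(y)=\operatorname{Im}(e^{-2i\theta}(Z_w-c))$ thus satisfies $\chi''\le-1$. It has at most two zeros, and $|\chi|\le\delta$ only on a set of length $O(\sqrt\delta)$. So, if $Z_w-c$ does not vanish, its argument varies by at most $3\pi$, and $\int\log^-|Z_w-c|\,dy=O(1)$.

On $|z|\le3\pi$, the function $1-e^z$ is $z(z-2\pi i)(z+2\pi i)$ times a nonvanishing holomorphic function. Applying the last observation to the three factors gives
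$$\operatorname{Im}s_w=2\pi km_w+O(1),\qquad\int|\operatorname{Re}s_w|\,dy=O(\log k).$$
Integrating the equation, we obtain, uniformly in $\theta$,
$$|Z_w-P_w|+|Z_w'-P_w'|=O\!\left(\tfrac{\log k}{k}\right)\ \ (w\in S),\qquad z_w=O(\eta),\ \ \ddot x_w=O(1)\ \ (w\notin S).\tag{5}$$
The conditions therefore never fail. Each ray either reaches $Y$ or ends in a collision with hitting set inside $S$.

For large $k$, not all rays reach $Y$. Otherwise, by (5) and Hurwitz's theorem, some $z_w$ would take the value $0$ near $\zeta=p^*_w/(\pi i)$ in Case 1, or the value $-2\pi i$ near $\zeta=1$ in Case 2. This is impossible, since $x_w$ omits $\Pi$.

Let $\zeta_k$ be the end of a blocked ray. If $m_w=2$, take $c=0$ above. Then $\chi(0)=\chi'(0)=0$, so neither $Z_w$ nor $Z'_w$ vanishes at $\zeta_k$. This proves transversality in Case 2.

In Case 1 we have $z_w=O(1/k)$, so a hit means $Z_w(\zeta_k)=0$, and hence $m_w=1$. By (5), $\pi i\zeta_k=p_w^*+o(1)$. With $h=\zeta_k/k$ it follows that $\dot z_w(hy)=p^*_w(1-2y)+o(1)$. This proves transversality, and it gives (4) because $z_w$ vanishes at both ends. ∎

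### A.3 Isolating a Vertex

Choose a transversal collision whose hitting set $S$ has minimal size, and fix $u\in S$. All its rebounds have hitting set $S$. By (4), the velocities $p^*_w$, $w\in S$, share one value $p\neq0$. Hence $s_w-s_u$ tends to some $\kappa_w\in2\pi i\mathbb Z$ for $w\in S$.

Let $\mathcal Q$ be the set of transversal collisions with the same $S$, $(a_w)_{w\in S}$ and $\kappa$. The argument just given applies to each of them. By (4), rebounds with large $k$ stay in $\mathcal Q$.

Put $W=[n]\setminus S$. The exterior state $\xi\in\mathcal M_W$ satisfies $\dot\xi=\mathcal X+\sum_{j\in S}z_j\mathcal Y_j$, where
$$\mathcal X=\sum_{w\in W}\Big[p_w\partial_{x_w}+\Big(\sum_{j\in W}A_{wj}x_j+\sum_{j\in S}A_{wj}a_j+b_w-s_w\Big)\partial_{p_w}\Big],\qquad\mathcal Y_j=\sum_{w\in W}A_{wj}\partial_{p_w}.$$
Let $\mathcal Y=\sum_{j\in S}\mathcal Y_j$, and write $q$ for the limit of $\xi$ at a collision. Let $I\subset R_W$ be the ideal of polynomials that vanish at $q$ for every collision in $\mathcal Q$.

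**Lemma A.4.** *The ideal $I$ is invariant under $\mathcal X$ and $\mathcal Y$. Moreover $S=\{u\}$, and $I$ is the ideal of all $F$ with $F(\xi(t))\equiv0$. In particular, $I$ is prime.*

*Proof.* By (4), a rebound takes $q$ to a point $q'$ with
$$F(q')=\Big(F+h\mathcal XF+\tfrac{h^2}2\mathcal X^2F+\tfrac{ph^2}6\mathcal YF\Big)(q)+o(h^2).$$
For $F\in I$ the left side vanishes. Letting $k\to\infty$ gives $\mathcal XF\in I$. Then $\mathcal X^2F\in I$ as well, and the next order gives $\mathcal YF\in I$.

Let $\Delta=(z_w-z_u)_{w\in S}$. Subtract the equations of $w$ and $u$. Near a collision in $\mathcal Q$ and along its rebounds, $s_w-s_u-\kappa_w=O(\|\Delta\|/|z_u|)$. Therefore
$$\ddot\Delta=H(\xi)+\beta z_u+O(\|\Delta\|/|z_u|),\tag{6}$$
where the entries of $H$ are affine in $(x_w)_{w\in W}$ and $\beta$ is a constant vector. Both are the same for all of $\mathcal Q$.

On a rebound, $\Delta$ and $\dot\Delta$ vanish at both ends. Let $N_1=\sup\|\dot\Delta\|$ and $N_2=\sup\|H+\beta z_u\|$ on the segment. By (4), the error term in (6) is $O(N_1)$. Integration gives $N_1=O(|h|N_2)$, and then
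$$0=\int_0^1(H+\beta z_u)\,dy+O(|h|N_2).$$
Letting $k\to\infty$ gives $H(q)=0$, so the entries of $H$ lie in $I$. Hence $\mathcal XH(q)=0$, and $H=O(h^2)$ on the segment. The same identity now reads $0=\beta ph/6+o(h)$, so $\beta=0$.

Let $F$ be a finite vector of generators of $I$. On the final segment of a collision, invariance and (6) give
$$\dot F=O(\|F\|+\|\Delta\|),\qquad\ddot\Delta=O(\|F\|+\|\Delta\|/|\tau|).$$
Also $F,\Delta,\dot\Delta\to0$ as $\tau\to0$. The supremum $N_3(y)$ of $\|F\|+\|\dot\Delta\|$ over $|\tau|\le y$ thus satisfies $N_3(y)\le CyN_3(y)$. It vanishes for small $y$.

So $x_w-x_u\equiv a_w-a_u\in i\mathbb R$ for $w\in S$. On the real axis this forces $x_w\equiv x_u$, whence $w=u$. We have also shown that $I$ vanishes on the trajectory. The reverse inclusion follows by taking limits. ∎

**Lemma A.5.** $I=0$.

*Proof.* Let $\mathfrak g$ be the Lie algebra of vector fields with coefficients in $R_W$ that preserve $I$. It is an $R_W$-module containing $\mathcal X$ and $\mathcal Y$.

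We claim that if $\sum\alpha_w\partial_{p_w}\in\mathfrak g$ with constants $\alpha_w\ge0$, then $\partial_{p_w}\in\mathfrak g$ whenever $\alpha_w>0$. Bracketing with $\mathcal X$ gives $V=\sum\alpha_w\partial_{x_w}\in\mathfrak g$, and then
$$-\operatorname{ad}_V^j\mathcal X=\sum_w\alpha_w^j\sigma^{(j)}(x_w)\,\partial_{p_w}\in\mathfrak g\qquad(j\ge2).$$

Take a real time at which the $x_w$ are distinct. No nontrivial combination of the functions $\lambda\mapsto\sigma'(x_w+\alpha_w\lambda)$ with $\alpha_w>0$ is constant. Indeed, for a term with the largest $\alpha_w$, the pole $(i\pi-x_w)/\alpha_w$ is not a pole of any other term. So the matrix $(\alpha_w^j\sigma^{(j)}(x_w))_{j\ge2,\ \alpha_w>0}$ has full column rank at that time, and some maximal minor lies outside $I$. Cramer's rule and the primality of $I$ prove the claim.

If $\partial_{p_w}\in\mathfrak g$, then $\partial_{x_w}=[\partial_{p_w},\mathcal X]\in\mathfrak g$. A further bracket with $\mathcal X$, after removing a multiple of $\partial_{p_w}$, gives $\sum_{j\in W\setminus\{w\}}A_{jw}\partial_{p_j}\in\mathfrak g$. Starting from $\mathcal Y$ and following edges, we obtain $\partial_{x_w},\partial_{p_w}\in\mathfrak g$ for every $w\ne u$ in the component of $u$.

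Let $F\in I$. All its derivatives in these variables vanish on the trajectory. So, as a polynomial in the generators belonging to this component, each coefficient of $F$ vanishes on the trajectory of the other components. By induction those coefficients are zero. ∎

### A.4 Isolated Collisions

This subsection concerns arbitrary complex solutions, and is used again in Appendix C. An *isolated* collision is a transversal one with $S=\{u\}$. Fix $a_u\in\Pi$, write $z=x_u-a_u$, and put $f=\sum_{w\ne u}A_{uw}x_w+A_{uu}a_u+b_u$. The equations are
$$\ddot z=f(\xi)+A_{uu}z-\log z-g(z),\qquad\dot\xi=\mathcal X+z\mathcal Y.$$
The *datum* of the collision is $(t_0,q,p)$. Put $E=p^2/2$, fix a local branch of $\log p^2$, and define on the space of triples $(t,q,E)$
$$\mathcal Y^+=\mathcal Y-(\mathcal Xf)\partial_E,\qquad V_1=p(\partial_t+\mathcal X),\qquad V_2=p^3\mathcal Y^++3(f-\log p^2)V_1.$$

**Lemma A.6.** *(a) Each datum with $p\ne0$ determines a solution, uniquely up to the sheet. Data are local holomorphic coordinates on the space of solutions. Locally uniformly in the datum, $z\sim p\tau$ and $\xi\to q$ in sectors.*

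*(b) There are a sequence $\lambda_k\to0$ and, locally, a holomorphic family of maps $\mathcal R_\lambda$ with the following property. For large $k$, a collision with datum $c$ rebounds to an isolated collision with datum $\mathcal R_{\lambda_k}(c)$. For holomorphic $F(t,q,E)$,*
$$F\circ\mathcal R_\lambda=F+\lambda V_1F+\tfrac{\lambda^2}2V_1^2F+\tfrac{\lambda^2}6V_2F+O(\lambda^3).\tag{7}$$

*Proof.* (a) Use $z$ as the independent variable and $(t,\xi,\dot z)$ as the unknowns. The right sides are holomorphic in the unknowns and are $O(|\log z|)$, which is integrable at $0$. Picard iteration gives existence, uniqueness and holomorphic dependence. For a fixed small $z$, the map from the datum to $(t,\xi,\dot z)$ is uniformly close to the identity, hence locally biholomorphic.

(b) On $\tau=hy$, $0\le y\le1$, seek a solution of the form
$$z=ph\,y(1-y)e^{\phi(y)},\qquad s_u=\Gamma+\log(y(1-y))+\phi+g(z)-g(0).$$
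We first treat the constant $\Gamma$ as free. Then $\ddot z=B-\Gamma$, where
$$B=f(\xi)+A_{uu}z-\log(y(1-y))-\phi-g(z)+g(0).$$
The conditions $z(0)=z(h)=0$ and $\dot z(0)=p$ become
$$\Gamma=\frac{2p}h+2\int_0^1(1-y)B\,dy,\qquad e^\phi=1+\frac hp\,\frac{\int_0^y(y-y')B\,dy'-y^2\int_0^1(1-y')B\,dy'}{y(1-y)}.$$
The last fraction is a bounded linear map from $L^1$ to $C[0,1]$. Adjoin the equation $\xi=q+h\int_0^y(\mathcal X+z\mathcal Y)$. The implicit function theorem at $h=0$ gives $(\phi,\xi)$, holomorphic in $(h,q,p)$, and
$$\Gamma=2p/h+f(q)+2+O(h).$$

This is a solution of (1) exactly when $e^\Gamma=-ph$. By (a) and Lemma A.2, it is then a continuation of the given collision.

By Picard's great theorem there are $\lambda_k\to0$ with $e^{2/\lambda_k+2}=-\lambda_k$. Write $h=p\lambda e^\omega$. For $\lambda=\lambda_k$, the condition $e^\Gamma=-ph$ holds if $\Gamma=2/\lambda+2+\log p^2+\omega$. After multiplication by $\lambda$, this equation reads
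$$2(e^{-\omega}-1)+\lambda(f-\log p^2-\omega)+O(\lambda^2)=0.$$
It has a holomorphic solution $\omega=O(\lambda)$, which gives
$$h=p\lambda+\tfrac12p\lambda^2(f-\log p^2)+O(\lambda^3).$$

Let $\mathcal R_\lambda$ be the datum at $y=1$. Its velocity is $-p+O(\lambda)$. The time changes by $h$, and $q$ changes as in Lemma A.4, with error $O(h^3)$. Finally, multiply the equation for $z$ by $\dot z$ and integrate. The terms depending only on $z$ contribute nothing, so $E$ changes by
$$\int f\dot z\,d\tau=-\int\dot f\,z\,d\tau=-\tfrac{ph^2}6\,\mathcal Xf(q)+O(h^3).$$
Substituting the expansion of $h$ gives (7). ∎

### A.5 Excluding All Relations

Return to $\mathcal Q$, and let $I^+\subset R_W[E]$ be the ideal of polynomials vanishing at all its collisions. By (7), it is invariant under $\mathcal X$ and $\mathcal Y^+$. By Lemma A.5, $I^+\cap R_W=0$.

Suppose $I^+\neq0$. Over the fraction field of $R_W$ it has a monic generator $E^\ell+\ell\gamma E^{\ell-1}+\cdots$ with $\ell\ge1$. Both derivations lower the degree of this generator, and therefore annihilate it. Thus $\mathcal X\gamma=0$ and $\mathcal Y\gamma=\mathcal Xf$. For $V=[\mathcal Y,\mathcal X]=\sum_wA_{wu}\partial_{x_w}$ we obtain
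$$V\gamma=-\mathcal X^2f=\sum_{w\in W}A_{uw}s_w+(\text{an affine function of }x).$$

Restrict this identity to a generic complex line $x_w+\lambda A_{wu}$. On it, the branch points of the different neighbours of $u$ are distinct. Choose a neighbour $w$ and two of its branch points $\lambda_1\ne\lambda_2$. Take a loop that avoids the poles of $\gamma$, with winding numbers $1$ and $-1$ around these two points and $0$ around all other branch points. Every $s_j$ returns to its initial value, and so does $\gamma$. Since $\oint s_j\,d\lambda=-\oint\lambda\,ds_j$, the residue theorem gives
$$0=\oint d\gamma=-2\pi iA_{uw}(\lambda_1-\lambda_2)\ne0.$$
Hence $I^+=0$. It follows that no nonzero polynomial $Q(\xi,p)$ vanishes on $\mathcal Q$, because $Q(\xi,p)Q(\xi,-p)$ would lie in $I^+$.

Finally, suppose a nonzero polynomial in the $4n$ functions vanishes on the trajectory. Substitute $x_u=a_u+z$ and $\rho_u=\sigma'(a_u+z)$. This gives a nonzero Laurent series in $z$ whose coefficients are polynomials of bounded degree in $\xi,p_u,s_u$. Take the lowest power $z^j$ and, within its coefficient, the highest power $s_u^i$. Call the resulting coefficient $Q(\xi,p_u)$. Divide the relation by $z^js_u^i$ and approach any collision in $\mathcal Q$. Since $z\sim p\tau$ and $s_u\sim\log\tau$, we obtain $Q(q,p)=0$. This contradiction proves the theorem. ∎

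## B. Proof of Theorem 2.2

Matrices constant on WL classes form an invariant subspace for (2) and for the encoder, on any disjoint union of graphs. So equivalent inputs have the same signal.

After rescaling time, (2) is (1) on the Cartesian product of $G$ with a path on $d$ vertices. Take the disjoint union of these products over all inputs, and group nodes with identical trajectories into classes. Averaging the equations within each class gives a network on the classes, solved by the class trajectories.

The initial velocity of a node is positive and determines its channel and its degree. So every class is nonconstant and is adjacent to a class in another channel. Theorem 2.1 applies. In particular, the class trajectories are linearly independent.

Subtract the equations of two nodes in one class. Linear independence shows that they have equally many neighbours in every other class. Their degrees agree, so the same holds for their own class.

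A node $(w,j)$ has only one neighbour in each adjacent channel. Hence two vertices with the same signal have the same trajectory in every channel, and so the same features. They also have equally many neighbours with each signal. By induction on the rounds, they have the same WL colour.

Inequivalent roots therefore lie in different classes. On the network of classes,
$$\ddot x=Ax+b-\sigma(x),\qquad\dddot x=A\dot x-\sigma'(x)\dot x.$$
So $x,\dot x,\ddot x,\dddot x$ generate the same field as the functions in Theorem 2.1, and are equally many. They are therefore algebraically independent. ∎

## C. Proof of Theorem 2.3

**Proposition C.1.** *Under the hypotheses of Theorem 2.1, the functions $t\mapsto\partial^\alpha x_w(t)$ are linearly independent. Here $w$ ranges over all vertices, and $\partial^\alpha$ over all partial derivatives, of any order $\ge0$, in the initial positions and velocities of the component of $w$.*

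*Proof.* **Step 1: a relation at one solution holds at all solutions.** Suppose the functions with $|\alpha|\le r$ are dependent. The flow acts by diffeomorphisms on each component, so they remain dependent when any other point of the trajectory is used as the initial state.

Their Taylor coefficients in $t$ form a matrix, with finitely many columns, whose entries are elements of $R_{[n]}$ evaluated at the initial state. All its maximal minors vanish along the trajectory. By Theorem 2.1 they are zero polynomials. So there are differential operators $D_w$, not all zero, with coefficients in $R_{[n]}$, such that
$$\sum_wD_w[x_w(t)]=0\tag{8}$$
at every complex initial state. Let $r$ now denote their largest order, attained by $D_u$. The principal symbol of $D_u$ is nonzero on a dense open subset of $\mathcal M_{[n]}$.

**Step 2: choosing a solution.** Apply Section A.4 to the component of $u$, and let $W$ now be that component without $u$. We claim that the differentials $d(\mathcal X^jf)$, $j\ge0$, span the cotangent space of $\mathcal M_W$ at a generic point.

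The relevant minors lie in the polynomial ring $R_W$, so we may test them at arbitrary values of its generators. Choose the $p_w$ and $s_w$ so that all coefficients of $\mathcal X$ vanish, leaving $\rho$ free. The claim then becomes observability of the linear system $\ddot\varphi=(A_{WW}-\operatorname{diag}\rho)\varphi$ from the output $\sum_wA_{uw}\varphi_w$. This can fail only if the matrix has an eigenvector $\varphi$ with zero output.

Let $J$ be the support of such an eigenvector. By connectivity, some $j\in(W\cup\{u\})\setminus J$ has a neighbour in $J$, and $\sum_{w\in J}A_{jw}\varphi_w=0$. So $\varphi$, up to scale, lies in a set of dimension at most $|J|-2$. Together with the eigenvalue, it determines $(\rho_w)_{w\in J}$. The exceptional $\rho$ therefore form a set of dimension at most $|W|-1$, which proves the claim.

By Lemma A.6(a), there is a nonempty open set of initial states with two properties. First, the component of $u$ soon has an isolated collision at $u$, at a point $q$ where these differentials span. Second, the other components are holomorphic on a time disc containing $0$ and the collision time.

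Choose such a state at which the principal symbol $P$ of $D_u$ is nonzero. Let $\theta$ denote the initial state of the component of $u$, with chosen value $\theta_0$. Then $P$ is a homogeneous polynomial of degree $r$ on the cotangent space at $\theta_0$. Relation (8) continues along all paths.

Fix a small convex neighbourhood $U$ of the collision's triple $(t_0,q,E)$. Choose it so that the spanning property holds on $U$, the other components remain holomorphic, and $\sqrt{2E}$ and $\log 2E$ have holomorphic branches. Consider all collisions reached by finite chains of rebounds within $U$. Each has a triple $c(\theta)$ with an invertible derivative $\delta=dc(\theta_0)$. Write $\delta t=dt\circ\delta$ for the differential of its collision time.

**Step 3: $P(\delta t)=0$ at each of these collisions.** At an isolated collision, $\ddot x_u$ is unbounded and all other $\ddot x_w$ are bounded. So (8) excludes $r=0$.

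For $r\ge1$, put $t=t_0(\theta_0)+\tau$ and $\theta=\theta_0+\tau\vartheta$, with $\vartheta$ in a small fixed polydisc. Let $\tau\to0$ along a ray. Then $t-t_0(\theta)=\tau(1-\delta t(\vartheta)+o(1))$. By Lemma A.6(a), uniformly in $\vartheta$,
$$\ddot x_u+\log\tau\ \to\ \text{const}-\log(1-\delta t(\vartheta)),$$
while $\ddot x_w$ tends to a constant for $w\in W$. Cauchy's estimates in $\vartheta$ give
$$\tau^rD_u[\ddot x_u]\to(r-1)!\,P(\delta t),\qquad\tau^rD_w[\ddot x_w]\to0\quad(w\in W).$$
The terms from the other components are bounded. Differentiating (8) twice in $t$ proves the assertion.

**Step 4: no nonzero homogeneous polynomial has this property.** Let $\mathcal I$ be the ideal of holomorphic functions of $(c,\delta)$, $c\in U$, that vanish at all our collisions. A vector field $V$ on $U$ lifts to a field $\hat V$ on pairs $(c,\delta)$, by differentiating its flow. This lift preserves brackets.

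Since (7) is holomorphic in the datum, it remains true for functions of $(c,\delta)$, with $\hat V_1,\hat V_2$ in place of $V_1,V_2$. The sign of $p$ alternates along a chain, but this only changes the signs of both fields. As in Lemma A.4, the ideal $\mathcal I$ is invariant under $\hat V_1$ and $\hat V_2$, and hence under their brackets.

Let $P$ be a nonzero homogeneous polynomial of least degree with $P(\delta t)\in\mathcal I$. Its degree is positive. For every $V$ in the Lie algebra generated by $V_1$ and $V_2$, we have at each collision
$$0=\hat V\big(P(\delta t)\big)=dP_{\delta t}\big(d(Vt)\circ\delta\big).$$
Using $V_1p=0$ and $V_2p=-p^2\mathcal Xf$, we compute
$$V_1t=p,\qquad V_2t=3p(f-\log p^2),\qquad(\operatorname{ad}_{V_1}^jV_2)\,t=(j+3)\,p^{j+1}\mathcal X^jf\quad(j\ge1).$$
By Step 2, the differentials of these functions, together with $dt$, span the cotangent space of $U$. Euler's identity also gives $dP_{\delta t}(\delta t)=0$. Since $\delta$ is invertible, $dP_{\delta t}=0$ at each collision.

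Thus all partial derivatives of $P$, evaluated at $\delta t$, lie in $\mathcal I$. One of them is nonzero and has smaller degree, a contradiction. ∎

*Proof of Theorem 2.3.* Two connected discrete featured graphs that share a WL colour are isomorphic. Keep one copy of each isomorphism class among the $(G_i,\mathbf x_i)$. The roots become distinct vertices of the disjoint union.

By Appendix B, all nodes of the associated product network have distinct trajectories, and the hypotheses of Theorem 2.1 hold. The features are initial positions. So Proposition C.1 shows that the $M$ functions $\partial_{\mathbf x}^\alpha\psi_i(t)$, $|\alpha|\le r$, are linearly independent.

Their determinant at $(t_1,\dots,t_M)$ is therefore a nonzero analytic function of the times, and is nonzero almost everywhere. Solving the resulting linear system gives the weights. For large $N$, the determinant stays nonzero for the encoder at the nearest grid times, by convergence with derivatives. ∎

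## D. Proof of Theorem 2.4

(a) The encoder respects equivalence, which gives necessity. By Theorem 2.2 and continuity, the samples $\psi(t)$ at dyadic multiples of $T$ separate inequivalent inputs. By the Stone–Weierstrass theorem, the target is a uniform limit of polynomials in finitely many such samples. For large $N$ a power of two, the encoder approximates these samples uniformly. An RNN then approximates the polynomial.

(b) Enlarge $C$ to be invariant under $\operatorname{Aut}(G,v)$. If the claim fails, there are $N_k\to\infty$ and $\mathbf x_k\ne\mathbf x_k'$ in $C$ such that $\|\mathbf x_k-\mathbf x'_k\|$ is the distance between their orbits and
$$\max_{i\le N_k}|\psi^i(\mathbf x_k)-\psi^i(\mathbf x_k')|=o(\|\mathbf x_k-\mathbf x'_k\|).$$
Pass to convergent subsequences. The limits have the same signal, so they lie in one orbit by Theorem 2.2. Hence $\|\mathbf x_k-\mathbf x_k'\|\to0$, and the limits coincide.

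Along a further subsequence, the normalized differences converge to a unit vector. By convergence of the encoder with first derivatives, the derivative of $\psi(t)$ in this direction vanishes for all $t\in[0,T]$. This contradicts Theorem 2.3 with $r=1$. ∎
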